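# A tight bound on the length of string classifiers based on local relatedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** An *LCStr classifier* is a string that accepts exactly the strings sharing a substring of length $k$ with it. We determine how long a best classifier has to be. Over every fixed alphabet of size $\sigma\ge2$, and for scores such as $\chi^2$ and information gain, the shortest best classifier for examples of total length $n$ has length $\Theta(n^2/\log n)$ in the worst case over the examples and $k$. The upper bound holds for every score function. It rests on a theorem about de Bruijn graphs: if any $m$ of the $\sigma^k$ edges are deleted, then every distance that remains finite is at most $k+O(1+m/\sigma)$. The hidden constant is absolute, and the order of the term $m/\sigma$ is optimal for $k\ge3$ and $m<\sigma^k$. The bound that follows from earlier work is $O(k(m+1))$.

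## 1 Introduction

Much of string pattern discovery consists of searching for one string that separates positive examples from negative ones. For substring and subsequence patterns (see, e.g., [1]), a useful pattern occurs inside some example, so it is never longer than the input. Higa, Inenaga, Bannai and Takeda [2] proposed classifiers based on *local relatedness*, which need not occur in any example. They proved that finding a best one is NP-hard, and gave a branch-and-bound search that extends candidates one letter at a time. They gave no bound on the length that this search must reach.

For their two subsequence measures, length $n$ always suffices, where $n$ is the total length of the examples. The *longest common substring (LCStr)* measure behaves differently. Joining two useful pieces of a classifier creates new substrings, and avoiding those of the negative examples can force a long detour. Such a detour is a path in a de Bruijn graph from which some edges have been deleted.

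Classical work on faulty de Bruijn networks, such as [3], concerns numbers of faults below the connectivity. For an arbitrary set of $m$ forbidden strings of length $k$, the closest work is that of Bernardini et al. [4, 5], who gave algorithms for reachability and shortest paths. Searching an Aho–Corasick automaton [6] of the forbidden strings, as they do, bounds finite distances by $O(k(m+1))$. This gives classifiers of length $O(n^2)$. Tan and Shallit [7] studied the related problem of a shortest binary string with a prescribed set of length-$k$ substrings, and proved an $O(4^k)$ upper bound.

We show that finite distances are at most $k+O(1+m/\sigma)$ over $\sigma$ letters. The intact graph has diameter $k-1$, so each deleted edge adds only a constant to the bound, however the deletions are placed. We deduce that a best LCStr classifier of length $O(n^2/\log n)$ always exists over a fixed alphabet. We also construct instances that require this length under the usual score functions. Thus the search of [2] can be cut off at depth $O(n^2/\log n)$, and no algorithm can guarantee best classifiers of asymptotically smaller length.

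## 2 Preliminaries

### 2.1 Notations

Let $\Sigma$ be an alphabet of size $\sigma\ge2$, two of whose letters are called 0 and 1. We write $s[i..j]$ for a substring of $s$, and $\|S\|$ for the total length of a set $S$ of strings. A *$k$-mer* is a string of length $k$, and the $k$-mers of $s$ are its substrings of that length. We use two classical facts.

- Over any alphabet and for every $d\ge1$, some cyclic string contains each $d$-mer exactly once [8]. It is called a *de Bruijn sequence* of order $d$.
- If a string of length at least $\pi+\pi'$ has periods $\pi$ and $\pi'$, then it has period $\gcd(\pi,\pi')$ [9].

### 2.2 Relatives and de Bruijn Graphs

Following [2], a string $s$ is a *$k$-relative* of $p$ if the two have a common $k$-mer. The set of $k$-relatives of $p$ is denoted by $Re(p;k)$.

Throughout, $d=k-1$. For $k\ge2$, the *de Bruijn graph* $B_k$ has vertex set $\Sigma^d$. Its edges are the $k$-mers, each directed from its prefix of length $d$ to its suffix of length $d$. A walk with $\ell$ edges spells a string of length $\ell+d$, whose $k$-mers are the edges of the walk.

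**Definition 1.** $D(\sigma,k,m)$ is the largest finite distance between two vertices of $B_k-F$, over all $F\subseteq\Sigma^k$ with $|F|\le m$.

## 3 Length of Best String Classifiers

### 3.1 Score Function

Let $S$ and $T$ be nonempty finite sets of strings. The score of $p$ is $f(x,y)$, where $x=|S\cap Re(p;k)|$ and $y=|T\cap Re(p;k)|$. The function $f$ may also depend on $|S|$ and $|T|$. A *best classifier* maximizes the score, and a *perfect classifier* has $(x,y)=(|S|,0)$.

We call $f$ *discriminating* if $f(|S|,0)>f(x,y)$ for all $(x,y)$ other than $(|S|,0)$ and $(0,|T|)$. Examples are the $\chi^2$ value, information gain, the gain in Gini index, and accuracy.

**Definition 2.** For given $\Sigma$ and $f$, let $\Lambda(n)$ be the maximum length of a shortest best classifier, over all $k\ge1$ and all $S,T$ with $\|S\|+\|T\|\le n$.

*Remark 1.* For the two subsequence measures of [2], the corresponding quantity is at most $n$. Keep $k$ letters of $p$ as a witness for each accepted example, and delete the rest. Under these measures, deleting letters creates no new relatives.

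### 3.2 Lower Bounds

Both constructions below force a walk to traverse a long path many times. This is the idea of the extremal example for covering walks in general digraphs (see [7, Proposition 13]). Here the graph must be cut out of $B_k$ by few negative examples. For this we use the shift-and-add property of maximal-length sequences [10], and the representation of $k$-mer sets by Euler tours (see [11]).

**Theorem 1.** *For every fixed $\sigma\ge2$ and every discriminating $f$, we have $\Lambda(n)=\Omega(n^2/\log n)$.*

*Proof.* Let $q$ be the least prime factor of $\sigma$, and identify $\Sigma$ with $\mathbb F_q\times\Gamma$, where $|\Gamma|=\sigma/q$. Take a large $d\equiv1\pmod{\sigma!}$, and put
$$M=q^d-1,\qquad M'=|\Gamma|^d,\qquad V=MM'\ge\sigma^d/2 .$$
The numbers $M$ and $M'$ are coprime. Indeed, $q\nmid M$, and every other prime factor $q'$ of $\sigma$ satisfies $M\equiv q-1\not\equiv0\pmod{q'}$ by Fermat's little theorem.

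*A long cycle.* Let $\theta$ be a primitive element of $\mathbb F_{q^d}$, and let $\lambda:\mathbb F_{q^d}\to\mathbb F_q$ be a nonzero linear map. Then
$$\varphi(\xi)=(\lambda(\xi),\lambda(\xi\theta),\dots,\lambda(\xi\theta^{d-1}))$$
is a linear bijection onto $\mathbb F_q^d$. Let $(b_i)$ be a de Bruijn sequence of order $d$ over $\Gamma$, repeated periodically. Put $w_i=(\lambda(\theta^i),b_i)$ and $y_i=w_i\cdots w_{i+d-1}$. The first components of $y_i$ form $\varphi(\theta^i)$ and determine $i$ modulo $M$. The second components determine $i$ modulo $M'$. Hence $y_0,\dots,y_{V-1}$ is a simple cycle of $B_k$.

*Many long chords.* Let $t$ be a multiple of $M'$ with $V/4\le t<V/2$. There are at least $M/5$ such $t$, and none is divisible by $M$. The equation
$$\theta^i(\theta^t-1)=\varphi^{-1}(1,0,\dots,0)$$
therefore has $M'$ solutions $i$ modulo $V$. For each solution, $y_i$ and $y_{i+t}$ differ only in their first letter.

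This gives at least $V/5$ distinct unordered pairs of indices modulo $V$. Write such a pair as $0\le i<j<V$. Then $j-i\ge V/4$, and $B_k$ has an edge from $y_j$ to $y_{i+1}$, which we call a *chord*. Let $E$ be a set of $\lfloor V/(5k)\rfloor$ chords. Let $H$ be the cycle together with $E$, and let $F$ consist of all edges outside $H$.

*The examples.* The edge set $F\cup E$ is the complement of a cycle, so its in-degree equals its out-degree at every vertex. Hence each of its components with an edge has an Euler tour. If such a component has at most $d/2$ vertices, it contains a vertex with a period of at most $d/2$. There are at most $2\sigma^{d/2}$ such vertices, and at most $2\sigma^d/d$ larger components.

Cut each tour by removing the edges of $E$, or at an arbitrary vertex if it has none. We obtain $O(\sigma^d/d)$ nonempty walks that together use each edge of $F$ exactly once. Fix $e\in E$ and $e'\in F$. Let $T$ consist of the strings spelled by these walks and the string $e'$, and let $S=E\cup\{e'e\}$. Then $\|S\|+\|T\|=O(\sigma^d)$.

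Since $H$ is strongly connected, a perfect classifier exists. The outcome $(0,|T|)$ is impossible, because accepting $e'$ implies accepting $e'e$. Thus every best classifier is perfect, and spells a walk in $H$ that uses all of $E$.

Along this walk, the index of the current vertex rises by at most one per edge. It falls by at least $V/4-1$ at each chord, and its net change exceeds $-V$. So the walk has at least
$$|E|(V/4-1)-V=\Omega(\sigma^{2d}/d)$$
edges. Consecutive admissible values of $d$ differ by a constant, so the bound follows for all large $n$. $\square$

The next bound separates the roles of the positive and negative examples. It is uniform in $\sigma$ and applies to arbitrarily large $k$.

**Theorem 2.** *Let $a\ge2$, $m\ge8\sigma ak$ and $k\ge4\lceil\log_2m\rceil+7$. There are $S,T\subseteq\Sigma^k$ with $|S|=a$ and $|T|\le m$ such that a perfect classifier exists, and every perfect classifier has length at least $am/(8\sigma)$.*

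*Proof.* For $0\le i<m$, let the codeword $\langle i\rangle$ consist of 110 and then the $\lceil\log_2m\rceil$ bits of $i$, each followed by 0. Its length $b$ satisfies $2b\le d$. Put $\ell=\lfloor m/(2\sigma b)\rfloor$ and $L=\ell b$, so that $4k\le m/(4\sigma)\le L\le m/(2\sigma)$. For $1\le j\le a$, let
$$Z_j=\langle j\rangle\langle a+1\rangle\langle a+2\rangle\cdots\langle a+\ell-1\rangle .$$

Let $W$ be the set of $d$-mers of the cyclic strings $Z_j$. These strings differ only in their first codeword, so $|W|\le L+2ak$. Each member of $W$ contains a whole codeword, whose start is identified by 11. It therefore has a well-defined starting position modulo $L$, which we call its *phase*.

Let $T$ consist of the edges that start in $W$ and occur in no cyclic $Z_j$. Then $|T|\le\sigma|W|\le m$. Let $S$ consist of the prefixes of length $k$ of the $Z_j$. The string $Z_1\cdots Z_a$ is perfect, since each of its $k$-mers overlaps at most one of $\langle1\rangle,\dots,\langle a\rangle$.

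Once the walk of a perfect classifier enters $W$, it stays in $W$, and its phase advances by one at each step. The $a$ edges in $S$ all start at the same phase. The length of the classifier is thus at least $(a-1)L\ge am/(8\sigma)$. $\square$

### 3.3 Upper Bounds

The matching upper bounds come from the following theorem, whose proof takes up Section 4.

**Theorem 3.** *There is an absolute constant $C$ such that, for all $\sigma,k\ge2$ and $m\ge0$,*
$$D(\sigma,k,m)\le k-1+C(1+m/\sigma).$$
*If $k\ge3$ and $m<\sigma^k$, then $D(\sigma,k,m)\ge k-1+\frac14\lfloor m/\sigma\rfloor$.*

**Theorem 4.** *Let $U$ be a finite set of strings, let $p$ be a string, and put $A=U\cap Re(p;k)$. Suppose that the strings in $U\setminus A$ have $m$ distinct $k$-mers in total. Then there is a string $p'$ with $U\cap Re(p';k)=A$ and*
$$|p'|\le|A|\,\bigl(k+C(1+m/\sigma)\bigr).$$

*Proof.* The cases $A=\emptyset$ and $k=1$ are immediate. Otherwise, let $F$ be the set of $k$-mers of $U\setminus A$. The string $p$ spells a walk in $B_k-F$. For each $s\in A$, mark one step of this walk whose edge is a $k$-mer of $s$. Discard everything before the first mark and after the last. Replace each stretch between consecutive marks by a shortest path in $B_k-F$. The resulting string has the same relatives in $U$, and Theorem 3 bounds its length. $\square$

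In the range of Theorem 2, this bound is optimal up to an absolute constant factor.

**Theorem 5.** *For every fixed $\sigma\ge2$ and every $f$, we have $\Lambda(n)=O(n^2/\log n)$. If $f$ is discriminating, then $\Lambda(n)=\Theta(n^2/\log n)$.*

*Proof.* Apply Theorem 4 to a best classifier, with $U=S\cup T$. Since $|A|\le n/k$, we obtain a best classifier of length $O(n+nm/k)$. If $k\ge\frac12\log_\sigma n$, use $m\le n$. Otherwise, use $m\le\sigma^k<\sqrt n$. The lower bound is Theorem 1. $\square$

## 4 Distances in de Bruijn Graphs with Deleted Edges

Fix $F\subseteq\Sigma^k$ with $|F|\le m$. We first show that two vertices are close if random walks around them are unlikely to meet $F$. We then show that every long shortest path contains such a vertex.

### 4.1 Safe Vertices

For a vertex $x$ and $1\le s\le d$, let
$$\begin{aligned}
Out_s(x)&=\{\beta\in\Sigma^s\mid\text{the last $k$-mer of }x\beta\text{ is in }F\},\\
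In_s(x)&=\{\alpha\in\Sigma^s\mid\text{the first $k$-mer of }\alpha x\text{ is in }F\},\\
risk_s(x)&=\sigma^{-s}\bigl(|Out_s(x)|+|In_s(x)|\bigr).
\end{aligned}$$
We call $x$ *safe* if $\sum_{s=1}^d risk_s(x)\le1/8$.

**Lemma 1.** *If $x$ and $y$ are safe, then the distance from $x$ to $y$ in $B_k-F$ is at most $d+\lceil m/\sigma\rceil+10$.*

*Proof.* Put $\ell=\min\{d,\lceil m/\sigma\rceil+10\}$, and choose $z\in\Sigma^\ell$ uniformly at random. The string $xzy$ spells a walk with $d+\ell$ edges. By safety, the probability that an occurrence of a member of $F$ starts or ends inside $z$ is at most $1/4$. Any other occurrence starts in $x$ and ends in $y$. This is impossible if $\ell=d$, so assume $\ell<d$. Then $\sigma^\ell\ge4(\ell+1)m$.

Fix $e\in F$. Let $J$ be the set of $i$ with $1\le i<k-\ell$ such that $e[1..i]$ is a suffix of $x$ and $e[i+\ell+1..k]$ is a prefix of $y$. An occurrence of $e$ of the remaining kind requires $z=e[i+1..i+\ell]$ for some $i\in J$.

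Consider the $i\in J$ with $i\ge(k-\ell)/2$, and let $i^*$ be the largest, if there are any. At most $\ell$ of them exceed $i^*-\ell$. For each of the others, $i^*-i$ is a period of $e[1..i^*]$ and is at most $i^*/2$. By [9], it is a multiple of the least period. All these others thus give the same string $e[i+1..i+\ell]$.

Reversing the strings handles $i<(k-\ell)/2$. So $e$ excludes at most $2(\ell+1)$ values of $z$, and the walk avoids $F$ with probability at least $1-1/4-1/2>0$. $\square$

*Remark 2.* Counting all unsafe vertices cannot prove Theorem 3. Take $F=\{z\beta\mid\beta\in\Sigma^t\}$, where $|z|=k-t\ge t$ and $z$ has no period smaller than $t$. Then $|F|=\sigma^t$, and the $t\sigma^{t-1}$ vertices containing $z$ are all unsafe. This loses a logarithmic factor, which is exactly the factor at stake in Theorem 5. To remove it, we must use the absence of shortcuts within a shortest path.

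### 4.2 Bundles of Segments

Fix a shortest path $x_0,\dots,x_{N-1}$ in $B_k-F$. Its vertices are distinct. We work with the scales
$$g_r=2^{(r+21)^2}\qquad(r\ge-1).$$
For $r\ge0$ they satisfy
$$g_{r-1}^{40}\ge g_{r+2}^{30},\qquad g_r/g_{r+1}=2^{-2r-43}.\tag{1}$$

For $g_1\le h\le d$, an index $i$ is *crowded at height $h$* if more than $\sigma^h/(h+1)^{22}$ vertices of the path have the same suffix of length $d-h$ as $x_i$, or more than that many have the same prefix of length $d-h$. No index is crowded at any other height. Define
$$\omega(i)=\sum_s s^{20}\,risk_s(x_i),$$
where the sum is over those $1\le s\le d$ for which $i$ is not crowded at height $s-1$. Put
$$G_0=\{\,i\mid0\le i<N,\ \omega(i)\le g_0^{-21}\}.$$

**Lemma 2.** *$|G_0|\ge N-g_1^{43}\,m/\sigma$.*

*Proof.* An edge $e\in F$ contributes at most one string to $Out_s(x_i)$, and does so only if $x_i$ ends with $e[1..k-s]$. At most $\sigma^{s-1}$ indices have this property. If $s>g_1$, at most $\sigma^{s-1}/s^{22}$ of them are not crowded at height $s-1$. The same holds for $In_s$. Hence
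$$\sum_i\omega(i)\le\frac{2m}{\sigma}\Bigl(\sum_{s\le g_1}s^{20}+\sum_{s>g_1}s^{-2}\Bigr)\le g_1^{22}\,\frac m\sigma ,$$
and Markov's inequality gives the claim. $\square$

If $i\in G_0$ is never crowded, then $x_i$ is safe. We will find such an index by removing the crowded indices one scale at a time. To show that few are removed, we use a density increment argument, a method that goes back to Roth [12].

A *segment* of *height* $h\le d$ is an interval $[i,i+h]$ of indices of the path. It spells a string $\alpha_iz\beta_i$, where
$$x_i=\alpha_iz,\qquad x_{i+h}=z\beta_i,\qquad|\alpha_i|=|\beta_i|=h.$$
We call $z$ its *core*. A *bundle* $P$ is a nonempty set of segments with a common height $h$ and a common core. Its *density* is $\rho(P)=|P|/\sigma^h$. The strings $\alpha_i$ in a bundle are distinct, so $\rho(P)\le1$.

A *$(u,v)$-trim* of $P$ is a bundle $P'$ whose segments all have the form $[i+u,i+h-v]$ with $[i,i+h]\in P$. Here $u,v\ge0$ and $u+v\le h$. The *gain* of the trim is $\rho(P')/\rho(P)$. When trims are composed, their offsets add and their gains multiply.

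**Lemma 3.** *Choose a subsegment $[i+u_i,i+h-v_i]$ of each segment of a bundle $P$. If at most $M$ different pairs $(u_i,v_i)$ occur, then some of the chosen subsegments form a trim of gain at least $1/M$.*

*Proof.* Keep the most frequent pair $(u,v)$. Each new core extends the old core by $v$ letters on the left and $u$ letters on the right. So at least $|P|/(M\sigma^{u+v})$ of the subsegments share a core, and their height is $h-u-v$. $\square$

An *$r$-block* is an interval $[jg_r,(j+1)g_r)$ with $j$ an integer. Relative to a set $G$ of indices, a block is *occupied* if it meets $G$. A bundle is *$r$-anchored* if each of its segments starts at the least element of $G$ in some $r$-block, and ends at the greatest element of $G$ in some $r$-block.

**Definition 3.** A set $G\subseteq G_0$ is *$R$-good* if

- for $1\le r\le R$, each occupied $r$-block contains at least four occupied $(r-1)$-blocks, and
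- no element of $G$ is crowded at a height below $g_{R+1}$.

In particular, $G_0$ is 0-good. The next lemma is the main step.

**Lemma 4.** *Let $G$ be $R$-good and $0\le r\le R$. Let $P$ be an $r$-anchored bundle of height $h<g_{R+1}$, and let $c$ be an integer with $g_r\le c\le h-g_r$. Then $P$ has a $(u,v)$-trim with*
$$u\le c,\qquad v\le h-c,\qquad\min\{u,v\}<g_r,$$
*whose gain is at least $\max\{u+v,\,g_{r-1}\}^{20}$.*

*Proof.* We use induction on $r$.

*Base case.* If $|P|=1$, its $(g_0,0)$-trim has gain $\sigma^{g_0}\ge g_0^{20}$. Let $|P|\ge2$. It suffices to find an $(s,0)$-trim with $1\le s\le c$, or a $(0,s)$-trim with $1\le s\le h-c$, of gain at least $(g_0s)^{20}$.

Suppose there is none. Then, for $s\le c$, each string of length $s$ is a prefix of $\beta_j$ for fewer than $|P|\sigma^{-s}(g_0s)^{20}$ segments $[j,j+h]\in P$. For $s\le h-c$, the same bound holds for suffixes of the $\alpha_i$.

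Take two segments of $P$, starting at $i<j$. The string $\alpha_iz\beta_j$ spells a walk with $h$ edges from $x_i$ to $x_{j+h}$. The distance between these vertices in $B_k-F$ is $j+h-i>h$. So some edge of the walk, say the $t$-th, lies in $F$.

- If $t\le c$, the prefix of $\beta_j$ of length $t$ lies in $Out_t(x_i)$.
- If $t>c$, the suffix of $\alpha_i$ of length $s=h-t+1\le h-c$ lies in $In_s(x_{j+h})$.

All endpoints lie in $G$, so none is crowded at a height below $h$. Counting the pairs of each kind gives
$$\binom{|P|}2\le|P|\,g_0^{20}\sum_{[i,i+h]\in P}\bigl(\omega(i)+\omega(i+h)\bigr)\le\frac{2|P|^2}{g_0}.$$
This contradicts $\binom{|P|}2\ge|P|^2/4$.

*Induction step.* Let $r+1\le R$, let $P$ be $(r+1)$-anchored, and let $g_{r+1}\le c\le h-g_{r+1}$. Since $P$ is also $r$-anchored, the induction hypothesis gives a $(u_1,v_1)$-trim $P_1$. If $u_1+v_1\ge g_r$, then $P_1$ already has all the required properties.

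Otherwise $u_1,v_1<g_r$, and the gain is at least $g_{r-1}^{20}$. Consider a segment of $P_1$ that comes from $[i,i+h]$, and let $Q$ be the $(r+1)$-block containing $i$. The index $i$ lies in the first occupied $r$-block of $Q$, so $i+u_1$ precedes the third. Move the left end to the least element of $G$ in that third block. A fourth occupied block follows within $Q$, so the new left end is less than $g_{r+1}-g_r$ away from $i$. Move the right end symmetrically.

By Lemma 3, we obtain an $r$-anchored $(u_2,v_2)$-trim $P_2$ of $P$. It has $u_2,v_2<g_{r+1}-g_r$ and gain at least $g_{r-1}^{20}/g_{r+1}^2$.

Apply the induction hypothesis to $P_2$, with $c-u_2$ in place of $c$. This is allowed because $c-u_2\ge g_r$ and $h-c-v_2\ge g_r$. Let $(u_3,v_3)$ be the resulting offsets, and put $u=u_2+u_3$ and $v=v_2+v_3$. Then $u\le c$, $v\le h-c$ and $\min\{u,v\}<g_{r+1}$.

With $t=\max\{u_3+v_3,\,g_{r-1}\}$, we have
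$$\max\{u+v,\,g_r\}\le t+2g_{r+1}\le3t\,g_{r+1}/g_{r-1}.$$
The total gain is at least $t^{20}g_{r-1}^{20}/g_{r+1}^2$. This is at least $(3t\,g_{r+1}/g_{r-1})^{20}$, because (1) implies $g_{r-1}^{40}\ge3^{20}g_{r+1}^{22}$. $\square$

### 4.3 Finding a Safe Vertex

An occupied $R$-block is *inner* if its $(R+1)$-block contains at least 13 occupied $R$-blocks on each side of it. This leaves room to apply Lemma 4 twice.

**Lemma 5.** *Let $G$ be $R$-good. Let $P$ be a bundle of height at least $g_{R+1}$ whose segments all start in inner $R$-blocks, or all end in inner $R$-blocks. Then*
$$\rho(P)\le g_{R+1}^5/g_{R-1}^{40}.$$

*Proof.* By symmetry, suppose that the segments start in inner blocks. For each segment, let $Q_1,\dots,Q_{13}$ be the next 13 occupied $R$-blocks after the one in which it starts. They lie among the first $g_{R+1}$ indices of the segment.

Keep the segments in which $\min(G\cap Q_7)$ has the most frequent offset. Then apply Lemma 3 to the subsegments $[\min(G\cap Q_1),\max(G\cap Q_{13})]$. These two steps lose a factor of at most $g_{R+1}^3$ in density. They give an $R$-anchored bundle of height less than $g_{R+1}$, in which $\min(G\cap Q_7)$ has a common offset $c$, at distance at least $g_R$ from both ends.

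Lemma 4, with this $c$, gives a $(u,v)$-trim of gain at least $g_{R-1}^{20}$. Each trimmed segment still contains $\min(G\cap Q_7)$. If $u<g_R$, it also contains $Q_3,\dots,Q_6$. Otherwise $v<g_R$, and it contains $Q_8,\dots,Q_{11}$.

Apply Lemma 3 to the subsegments between the least and greatest elements of $G$ in these four blocks. This loses a factor of at most $g_{R+1}^2$, and gives an $R$-anchored bundle of height greater than $2g_R$. Lemma 4, now with $c=g_R$, gains another factor of at least $g_{R-1}^{20}$. The final density is at most 1, so $\rho(P)\,g_{R-1}^{40}/g_{R+1}^5\le1$. $\square$

**Lemma 6.** *If $G$ is $R$-good and $N\ge g_{R+1}$, then some $(R+1)$-good set $G'\subseteq G$ satisfies $|G\setminus G'|\le59N\,g_R/g_{R+1}$.*

*Proof.* Fix $h\le d$ with $g_{R+1}\le h<g_{R+2}$. At most $N(h+1)^{22}/\sigma^h$ strings $z$ of length $d-h$ are suffixes of more than $\sigma^h/(h+1)^{22}$ vertices of the path.

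For each such $z$, consider the indices $i$ in inner $R$-blocks for which $x_i$ ends with $z$. Those with $i+h<N$, if any, start segments that form a bundle with core $z$. There are at most $h$ others. By Lemma 5, their total number is at most
$$\sigma^hg_{R+1}^5/g_{R-1}^{40}+h\le2\sigma^hg_{R+1}^5/g_{R-1}^{40},$$
where we used $h\,g_{R-1}^{40}\le h^{41}\le2^h$. Prefixes are treated symmetrically. By (1), the number of indices in inner blocks that are crowded at height $h$ is therefore at most
$$4N\,g_{R+2}^{22}\,g_{R+1}^5/g_{R-1}^{40}\le4N/g_{R+2}^3.\tag{2}$$

At most $2N/g_{R+1}$ of the $(R+1)$-blocks are occupied. Remove from $G$, in order:

1. The occupied $R$-blocks that are not inner. There are at most 26 in each $(R+1)$-block, so at most $52Ng_R/g_{R+1}$ indices are lost.
2. The remaining occupied $R$-blocks that contain an index crowded at a height in $[g_{R+1},g_{R+2})$. By (2), at most $4Ng_R/g_{R+2}^2\le Ng_R/g_{R+1}$ indices are lost.
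3. The $(R+1)$-blocks in which fewer than four occupied $R$-blocks remain. At most $6Ng_R/g_{R+1}$ indices are lost.

Only whole $R$-blocks are removed, so the first condition of Definition 3 is preserved for $r\le R$. Step 3 ensures it for $r=R+1$, and steps 1 and 2 ensure the second condition. $\square$

**Lemma 7.** *Let $K=2g_1^{43}$. Every shortest path in $B_k-F$ with more than $Km/\sigma$ vertices contains a safe vertex.*

*Proof.* By Lemma 2, $|G_0|>N/2$. Starting from $G_0$, apply Lemma 6 until we have an $R$-good set $G$ with $g_{R+1}>N$. By (1), fewer than $N/4$ indices are lost in total, so $G$ is nonempty.

If any index is crowded at height $h$, then $h\ge g_1$ and $N>2^h/(h+1)^{22}\ge h$. Thus $h<g_{R+1}$. Consequently the elements of $G$ are never crowded, and their vertices are safe. $\square$

*Proof of Theorem 3.* Consider a shortest path with $L$ edges, and put $M=\lfloor Km/\sigma\rfloor+1$. If the path has fewer than $2M$ vertices, then $L\le2Km/\sigma$. Otherwise, Lemma 7 gives a safe vertex among its first $M$ vertices and another among its last $M$. Lemma 1 then yields
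$$L\le d+2Km/\sigma+\lceil m/\sigma\rceil+10,$$
which proves the upper bound.

For the lower bound, put $\mu=\lfloor m/\sigma\rfloor<\sigma^d$. If $\mu\ge2d$, take a simple path with $\mu$ edges along a de Bruijn sequence of order $d$. Delete all other edges leaving its first $\mu$ vertices. The distance between its ends is then $\mu\ge d+\mu/2$.

If $\mu<2d$, put $\ell=\min\{\mu,d-1\}$. Since $d\ge2$, we have $\ell\ge\mu/4$. Delete the edges $1^j0^{d-j}b$ for $1\le j\le\ell$ and all letters $b\ne0$. A walk from $1^\ell0^{d-\ell}$ to $1^d$ is forced to reach $0^d$ first, which takes $\ell$ steps. From there it needs exactly $d$ more. In both cases at most $m$ edges are deleted. $\square$

## 5 Discussions

The three relatedness measures of [2] all lead to NP-hard optimization problems, but their solutions differ in size. Under the subsequence measures, some best classifier is no longer than the input. Under the LCStr measure, with a fixed alphabet and a discriminating score, the worst-case length is $\Theta(n^2/\log n)$. Theorem 3 also applies outside classification. For example, it bounds the length of the shortest paths computed in [4, 5] when all forbidden strings have the same length.

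Two questions remain. First, the constant $C$ from our proof is enormous, so the resulting depth limit is of asymptotic interest only. We do not know its best value. Second, the instances of Theorem 1 have $k=\Theta(\log n)$. For larger $k$, Theorem 4 gives length $O(n+n^2/k)$, but the instances of Theorem 2 spend $k$ letters on each forbidden $k$-mer. We have not determined the worst-case length as a joint function of $n$ and $k$.
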